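# On the Budget of Sequential Reward Filtering: A Short Proof by Multiplicative Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential test-time compute (TTC) lets a large language model (LLM) condition on its own earlier answers. For a mixture of reference policies, Yu, Di, Gu and Zhou (2025) proved that keeping only high-reward answers in the context can take fewer samples than best-of-$n$ (BoN). Their proof goes through an auxiliary adaptive rejection sampler and a tail bound for the burn-in time. We give a short, self-contained proof, which shows that each query removes, in expectation, a fixed fraction of an explicit potential. The argument also yields a smaller budget with explicit constants, and it applies to every comparator policy.

## 1 Introduction

A reward model offers a direct way to turn extra inference into better answers. BoN draws $n$ independent answers and keeps the highest-scoring one (Stiennon et al., 2020). Sequential methods also show earlier answers to the model, so that later samples can profit from them (Snell et al., 2025).

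Yu et al. (2025) quantified this benefit for *Reward-Filtered Sequential Best-of-$n$* (RF-SeqBoN). This algorithm stores the answers whose reward passes a threshold and, after a burn-in, uses them as context. Their main theorem, restated below as Theorem 4.4, bounds the number of queries needed for regret $4\epsilon$.

Their proof builds an adaptive rejection sampler, bounds its total variation distance from the comparator, and transfers this bound to the algorithm. It then tracks the rejection threshold as the posterior concentrates, bounds a negative binomial tail, splits an expectation according to the burn-in time, and solves a quadratic inequality for the budget. Yet the regret depends only on the largest reward seen. This suggests a question:

> *Can the guarantee be read off from the progress made by a single query?*

We show that it can. Our contributions are as follows.

- **A one-step proof.** We add the remaining reward gap to a multiple of the unfinished fraction of the burn-in, and show that the sum contracts in expectation. For easy prompts the gap alone suffices. Of the steps listed above, only a Bayes-rule computation remains. We use no auxiliary algorithm, stopping time, concentration inequality or external theorem.
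- **A stronger guarantee from the same argument.** The square-root term in the budget is replaced by the expected burn-in time. The restrictions on the comparator's support and on $\epsilon$ also disappear, an extension that Yu et al. left for future work.

Section 3 sets up the model, Section 4 states the results, and Section 5 concludes. Appendix A contains the complete proofs. Appendix B discusses the rounding of the burn-in length and the size of the improvement.

**Notation.** We write $z_+=\max\{z,0\}$ and use natural logarithms. For a distribution $\sigma$ and a function $f$ on a finite set, $\sigma[f]=\sum_a\sigma(a)f(a)$.

## 2 Related Work

**Parallel TTC.** Huang et al. (2025) bound the regret of BoN in terms of the $\mathcal E_M$-divergence, building on the approximate rejection sampling of Block and Polyanskiy (2023). Sriraman and Block (2026) use the same divergence to study win rates. Both analyses of BoN concern independent samples and allow errors in the reward model, which we do not consider.

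**Sequential TTC.** The closest work is Yu et al. (2025). The model, the algorithm, the margin assumption and Theorem 4.4 are theirs, and theirs is the only earlier proof of that theorem known to us. The model follows the Bayesian view of in-context learning (Xie et al., 2022). Our posterior estimate (A.2) is the likelihood-ratio computation that Yu et al. adapt from Hu et al. (2024). We derive it in full.

**Drift analysis.** Comparing the expected decrease of a potential with its current value is the multiplicative drift method of Doerr et al. (2012). Lengler and Spooner (2015) use it with a fixed budget, as we do. The same recursion appears in the analysis of the greedy algorithm by Nemhauser et al. (1978). The bound $r\le y+(r-y)_+$ is familiar from prophet inequalities (Samuel-Cahn, 1984), and expected improvement is used to decide when BoN should stop (for example, Jacobson et al., 2026). Our contribution is the potential that makes these standard ideas work for RF-SeqBoN.

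## 3 Preliminaries

**Task Description.** Fix a prompt $x$, a finite action set $\mathcal A$, a reward $r:\mathcal A\to[-1,1]$, and a comparator distribution $\pi^\star$ on $\mathcal A$. All statements concern this one prompt, so we mostly omit $x$. In round $i=1,\dots,n$, an algorithm chooses a context $h_i$, draws $a_i\sim\pi_{\rm LLM}(\cdot\mid h_i)$ and sees $r(a_i)$. If it finally outputs $\hat a$, then

$$\mathrm{Regret}=\pi^\star[r]-\mathbb E\,r(\hat a).$$

Its output policy is *$\epsilon$-optimal* if $\mathrm{Regret}\le\epsilon$.

**Pretraining of LLM.** There are finitely many reference policies $\pi^\tau$ on $\mathcal A$, with prior weights $p_{\rm ref}(\tau)>0$. A pretraining trajectory for $x$ draws $\tau\sim p_{\rm ref}$ once and then draws its actions independently from $\pi^\tau$.

**Assumption 3.1 (Realizability).** The LLM outputs the conditional law of the next action in this process. That is, for every history $h=\langle x,b_1,\dots,b_k\rangle$ of positive probability,

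$$\pi_{\rm LLM}(\cdot\mid h)=\sum_\tau w_h(\tau)\,\pi^\tau,\qquad w_h(\tau)=\frac{p_{\rm ref}(\tau)\prod_{j=1}^k\pi^\tau(b_j)}{\sum_{\tau'}p_{\rm ref}(\tau')\prod_{j=1}^k\pi^{\tau'}(b_j)}.$$

**Definition 3.2 ($\mathcal E_M$-divergence; see Huang et al., 2025).** For a distribution $\sigma$ on $\mathcal A$, let

$$\mathcal E_M(\pi^\star,\sigma)=\sum_a\big(\pi^\star(a)-M\sigma(a)\big)_+ .$$

Given $\epsilon>0$, let $M_\sigma$ be the least $M\ge1$ with $\mathcal E_M(\pi^\star,\sigma)\le\epsilon$. If there is none, set $M_\sigma=\infty$.

## 4 The Budget of Reward-Filtered Sequences

We study the following algorithm, which is Algorithm 2 of Yu et al. (2025). As in their analysis, $|\bar h|$ is the number of actions in $\bar h$.

> **Algorithm 1: RF-SeqBoN with burn-in**
>
> **Input:** threshold $\gamma$, burn-in length $m$, budget $n$.
>
> 1. Start with $\bar h=\langle x\rangle$.
> 2. For $i=1,\dots,n$:
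>    - Take $h_i=\bar h$ if $|\bar h|\ge m$, and $h_i=\langle x\rangle$ otherwise.
>    - Draw $a_i\sim\pi_{\rm LLM}(\cdot\mid h_i)$.
>    - If $r(a_i)\ge\gamma$, append $a_i$ to $\bar h$.
> 3. Output an action $\hat a$ of largest reward among $a_1,\dots,a_n$.

The filter helps when all high-reward actions point to the same reference policy.

**Assumption 4.1 (Margin).** There are $\gamma^\star<1$, $\Delta>0$ and an index $\tau^\star$ such that

$$\pi^\tau(a)\le e^{-\Delta}\,\pi^{\tau^\star}(a)\qquad\text{whenever } r(a)\ge\gamma^\star\text{ and }\tau\ne\tau^\star .$$

We abbreviate

$$\mu=\pi^{\tau^\star},\qquad \nu=\pi_{\rm LLM}(\cdot\mid x),\qquad \rho=p_{\rm ref}(\tau^\star),\qquad p=\nu\{a:r(a)\ge\gamma^\star\},\qquad \bar n=m/p,$$

with $\bar n=\infty$ if $p=0$. Our $M_\nu$, $M_\mu$ and $p$ are the quantities that Yu et al. call $M^{x,\epsilon}_{\rm LLM}$, $M^{x,\epsilon}_{\tau^\star(x)}$ and $p_{\rm LLM}(x)$.

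**Theorem 4.2.** Under Assumptions 3.1 and 4.1, run Algorithm 1 with $\gamma=\gamma^\star$ and a positive integer $m\ge\log(1/\rho)/\Delta$. For every comparator $\pi^\star$, every $\epsilon>0$ and every $n\ge1$,

$$\mathrm{Regret}\le2\epsilon+4\exp\Big(-\frac{n}{2N}\Big),\qquad\text{where } N=\min\big\{M_\nu,\ \max\{\bar n,M_\mu\}\big\}.$$

*Proof Sketch.* A draw from $\sigma$ closes, in expectation, a $1/M_\sigma$ fraction of the gap between the best reward so far and $\pi^\star[r]-2\epsilon$. During the burn-in the algorithm draws from $\nu$, and each round completes a $1/\bar n$ fraction of the burn-in on average. Afterwards $\mu$ has posterior weight at least $1/2$, and $\mu\ge\nu$ on every action that could still improve the output. Appendix A.1 gives the full proof.

**Remark 4.3.** Neither the algorithm nor the condition on $m$ involves $\epsilon$ or $\pi^\star$. One run therefore satisfies the bound for all of them.

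The main theorem of Yu et al. follows, with an explicit logarithmic factor.

**Theorem 4.4 (Main theorem of Yu et al., 2025, Section 5).** Under Assumptions 3.1 and 4.1, let $0<\epsilon<1$ and $\operatorname{supp}(\pi^\star)\subseteq\{a:r(a)\ge\gamma^\star\}$. Take $\gamma=\gamma^\star$ and $m=\lceil\log(1/(\epsilon\rho))/\Delta\rceil$. The output policy of Algorithm 1 is $4\epsilon$-optimal whenever $n\ge2\log(2/\epsilon)\,N_0$, where

$$N_0=\begin{cases}M_\nu, & \text{if } M_\nu\le\bar n,\\[2pt] M_\mu+\sqrt{\bar n\,(M_\nu-M_\mu)}, & \text{if } M_\nu>\bar n.\end{cases}\tag{4.1}$$

(If $M_\nu=\infty$, we read $N_0=\infty$.)

**Remark 4.5.** Yu et al. also assume that $\epsilon<1-\gamma^\star$ and that $r$ has a unique maximizer, of value $1$. We need neither assumption. The condition $\epsilon<1$ loses nothing, since the regret never exceeds $2$. They print $m$ without a ceiling and treat it as a positive integer in their proof. Appendix B shows that rounding costs at most a factor of $2$ when the printed value is at least $1$, and cannot in general be omitted when it is smaller.

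## 5 Conclusion

The guarantee for RF-SeqBoN follows from a one-step contraction. Up to a factor $2\log(2/\epsilon)$, it suffices to pay the smaller of two costs. One is the BoN cost $M_\nu$. The other is the maximum of the expected burn-in time $\bar n$ and the cost $M_\mu$ of BoN with the best reference policy.

## Appendix A Proofs in Section 4

### A.1 Proof of Theorem 4.2

We may assume $N<\infty$, since otherwise the bound exceeds $2$. Let $Y_i$ be the best reward in the first $i$ rounds, with $Y_0=-1$. Let $K_i$ be the number of actions stored in those rounds. Define

$$D_i=\pi^\star[r]-2\epsilon-Y_i,\qquad B_i=2\,(1-K_i/m)_+ .$$

Both sequences are nonincreasing and at most $2$.

Fix $0\le i<n$, condition on $a_1,\dots,a_i$, and write $\mathbb E_i$ for the conditional expectation. Let $q$ be the conditional law of $a_{i+1}$, and let $f(a)=(r(a)-Y_i)_+\in[0,2]$. Since $Y_{i+1}=Y_i+f(a_{i+1})$, we have $\mathbb E_i[D_i-D_{i+1}]=q[f]$.

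**Step 1: the gap.** For any $\sigma$ with $M_\sigma<\infty$, the inequalities $r-Y_i\le f$ and $0\le f\le2$ give

$$D_i\le\pi^\star[f]-2\epsilon\le M_\sigma\,\sigma[f]+2\,\mathcal E_{M_\sigma}(\pi^\star,\sigma)-2\epsilon\le M_\sigma\,\sigma[f].\tag{A.1}$$

**Step 2: the next sample.** If $K_i<m$, then $q=\nu$.

If $K_i\ge m$, the context $h$ holds at least $m$ actions, all of reward at least $\gamma^\star$. Each was drawn from a mixture of the $\pi^\tau$, so by Assumption 4.1 it has positive $\mu$-probability. By the same assumption, the likelihood of $h$ under any $\tau\ne\tau^\star$ is at most $e^{-m\Delta}\le\rho$ times its likelihood under $\tau^\star$. Hence

$$w_h(\tau^\star)\ge\frac{\rho}{\rho+e^{-m\Delta}}\ge\frac12.\tag{A.2}$$

Moreover $Y_i\ge\gamma^\star$, so $f$ vanishes outside $\{r\ge\gamma^\star\}$. On that set $\mu$ dominates every $\pi^\tau$, and therefore their mixture $\nu$. Thus

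$$2q[f]\ge\mu[f]\ge\nu[f]\qquad\text{if } K_i\ge m.\tag{A.3}$$

**Step 3: the contraction.** Take $\Phi=D$ if $N=M_\nu$, and $\Phi=D+B$ otherwise. We claim that

$$\Phi_i\le2N\,\mathbb E_i[\Phi_i-\Phi_{i+1}].\tag{A.4}$$

- Suppose $N=M_\nu$. Step 2 gives $\nu[f]\le2q[f]$ whatever the value of $K_i$. By (A.1), $\Phi_i=D_i\le2N\,q[f]$, which is (A.4).
- Suppose $N=\max\{\bar n,M_\mu\}<M_\nu$ and $K_i\ge m$. Then $B_i=B_{i+1}=0$. By (A.1) and (A.3), $\Phi_i=D_i\le M_\mu\,\mu[f]\le2N\,q[f]$, which is (A.4).
- Suppose $N=\max\{\bar n,M_\mu\}<M_\nu$ and $K_i<m$. With probability $p$ the next action is stored and $B$ drops by $2/m$. So the right side of (A.4) is at least $2N\cdot2/\bar n\ge4\ge\Phi_i$.

Taking expectations in (A.4) gives $\mathbb E\,\Phi_{i+1}\le(1-\frac1{2N})\,\mathbb E\,\Phi_i$. The factor is positive because $N\ge1$, so we may iterate. Since $r(\hat a)=Y_n$, $D_n\le\Phi_n$ and $\Phi_0\le4$,

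$$\mathrm{Regret}-2\epsilon=\mathbb E\,D_n\le\mathbb E\,\Phi_n\le4\Big(1-\frac1{2N}\Big)^n\le4e^{-n/(2N)}.\qquad\blacksquare$$

### A.2 Proof of Theorem 4.4

The chosen $m$ is admissible in Theorem 4.2, which gives regret at most $4\epsilon$ once $n\ge2N\log(2/\epsilon)$. It remains to check that $N\le N_0$. This is immediate unless $\bar n<M_\nu<\infty$.

In that case, $\mu\ge\nu$ on the support of $\pi^\star$, so $M_\mu\le M_\nu$ by Definition 3.2. Both $\bar n$ and $M_\nu-M_\mu$ are then at least $(\bar n-M_\mu)_+$. Therefore

$$N_0\ge M_\mu+(\bar n-M_\mu)_+=\max\{\bar n,M_\mu\}\ge N.\qquad\blacksquare$$

## Appendix B Limitation and Discussion

The proofs above do not depend on this appendix.

**Rounding the burn-in length.** Let $m_0=\log(1/(\epsilon\rho))/\Delta$ and $\bar n_0=m_0/p$. Algorithm 1 behaves identically with $m_0$ and with $\lceil m_0\rceil$. If $m_0\ge1$, then $\bar n\le2\bar n_0$, so $N\le2\min\{M_\nu,\max\{\bar n_0,M_\mu\}\}$. The comparison in Appendix A.2 holds for any positive value of $\bar n$. Hence Theorem 4.4 also holds with the unrounded $\bar n_0$ in (4.1), with the factor $4\log(2/\epsilon)$.

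When $m_0$ is much smaller than $1$, the unrounded formula can fail, because one action must still be stored. Take two actions with rewards $1$ and $0$, and let $\gamma^\star=1/2$ and $\epsilon=1/10$. Let $\pi^\star=\mu$ be the point mass on the first action. Let the only other reference policy give that action probability $e^{-\Delta}$, where $\Delta=\rho^{-3}$. Then

$$\rho\le p\le\rho+e^{-\Delta},\qquad M_\mu=1,\qquad 1\le M_\nu\le1/\rho,\qquad \bar n_0\le\rho^2\log(10/\rho).$$

As $\rho\to0$, formula (4.1) with $\bar n_0$ tends to $1$, so the prescribed budget stays bounded. The algorithm samples from $\nu$ until it first sees reward $1$, so its regret is $(1-p)^n\to1>4\epsilon$.

**Size of the improvement.** Take three actions with rewards $1,0,-1$, and let $\gamma^\star=0$ and $\epsilon=1/10$. Let $\mu=(\frac12,\frac12,0)$, and let the only other reference policy be $(0,\frac14,\frac34)$. Assumption 4.1 holds with $\Delta=\log2$, and $p\ge1/4$. For $\pi^\star=(1,0,0)$ we have $M_\mu=1.8$ and $M_\nu=1.8/\rho$. With $m$ as in Theorem 4.4 and $\rho\to0$,

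$$N=\Theta\big(\log(1/\rho)\big),\qquad N_0=\Theta\Big(\sqrt{\rho^{-1}\log(1/\rho)}\Big).$$

**Reward errors.** As in Yu et al. (2025), regret is measured with the reward that the algorithm observes. Our proof uses this to ensure that $D_i$ never increases. It gives no guarantee for a true objective that differs from the reward model.
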